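# Exact Minimax Risks for High-dimensional Differential Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the difference of two $p\times p$ correlation matrices when each row of the difference lies in an $\ell_q$ ball, $0\le q<1$, and the two matrices are otherwise arbitrary. Cai and Zhang (2016) found the order of the minimax risk when the ball is sufficiently small. We determine the risk itself, up to a factor $1+o(1)$, under the spectral, matrix $\ell_1$ and Frobenius norms. The results hold whenever the effective number of nonzero entries per row is $o(p)$ and $\log p$ is of smaller order than the sample sizes. The spectral norm risk is attained by partially decorrelating the noise and then choosing thresholds row by row. No entrywise estimator attains it. Once the effective sparsity exceeds $\sqrt p$ by a power of $p$, no estimator that adapts to the sparsity attains it either.

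## 1 Introduction

Two populations can agree in their marginal behavior and still differ in how their variables move together. Differential co-expression analysis looks for such changes between diseased and healthy tissue (de la Fuente, 2010). The correlation network of each population is typically dense, and only the change is expected to be sparse.

Suppose that independent random samples of sizes $n_1$ and $n_2$ are drawn from two $p$-variate distributions with correlation matrices $R_1$ and $R_2$. Put $n=\min(n_1,n_2)$. We wish to estimate $D=(d_{ij})=R_1-R_2$ under the constraint
$$\max_i\sum_j|d_{ij}|^q\le s,\qquad 0\le q<1,\tag{1}$$
where $0^0=0$. For sub-Gaussian data with $\log p=o(n^{1/3})$, and under a lower bound on certain variances, Cai and Zhang (2016) showed that adaptive thresholding has squared spectral and $\ell_1$ risks $O\{s^2(\log p/n)^{1-q}\}$ and squared Frobenius risk $O\{ps(\log p/n)^{1-q/2}\}$ for $s\ge1$. They gave lower bounds of the same order for $s\lesssim n^{(1-q)/2}(\log p)^{-(3-q)/2}$. These come from setting $R_2=I$ and applying the one-sample theory of Cai and Zhou (2012).

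That work builds on thresholding of a single sparse covariance matrix (Bickel and Levina, 2008; Cai and Liu, 2011), which Avella-Medina et al. (2018) later extended to heavy tails. Klopp and Tsybakov (2015) obtained Frobenius rates, with the correct logarithm, for row-sparse matrices in independent noise. None of these results identifies a minimax constant. For sparse vectors in independent Gaussian noise, the constant is due to Donoho and Johnstone (1994).

In this paper we find the exact asymptotic risks. For Gaussian data let
$$\sigma^2=1/n_1+1/n_2,\qquad L=\log(p\sigma^q/s).$$
If $s\ge1$, $\log p=o(n)$ and $L\to\infty$, then the minimax risks under the squared spectral, $\ell_1$ and Frobenius norms are asymptotic to
$$s^2(8\sigma^2L)^{1-q},\qquad s^2(8\sigma^2\log p)^{1-q},\qquad ps\,(2\sigma^2L)^{1-q/2},\tag{2}$$
respectively. The same formulas hold for sub-Gaussian classes after rescaling $\sigma$. The condition $L\to\infty$ says only that the effective sparsity $s\sigma^{-q}$ is $o(p)$.

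The Frobenius constant is the classical one. The main difficulty is the upper bound for the other two norms, because dense $R_1$ and $R_2$ make the errors of the sample correlations strongly dependent. Removing dependence before thresholding is a known idea in sparse vector problems (Hall and Jin, 2010; Fan, Han and Gu, 2012; Kotekal and Gao, 2023). Our version assumes no structure on the dependence, and uses an energy increment argument of the kind found in regularity lemmas (Frieze and Kannan, 1999). Our lower bounds use blocks of identical variables. Block-correlated noise plays a similar role in Wang, Yang and Tsybakov (2024).

Section 2 describes the estimator and Section 3 states the upper and lower bounds. Section 4 treats entrywise and adaptive estimators. Proofs are in the Appendix.

## 2 Estimation Procedure

For population $g=1,2$, let $\tilde X_i^{(g)}$ be the standardized coordinates and $r_{ijg}$ their correlations. The influence function of a sample correlation is
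$$\psi^{(g)}_{ij}=\tilde X_i^{(g)}\tilde X_j^{(g)}-\tfrac12r_{ijg}\{(\tilde X_i^{(g)})^2+(\tilde X_j^{(g)})^2\}.$$
Fix $v\ge1$ and $K\ge2\sqrt v$. Let $\mathcal P_q(s)$ be the class of pairs of distributions that satisfy (1) and
$$E\exp\{(\tilde X_i^{(g)})^2/K^2\}\le2,\qquad \operatorname{Var}\psi_{ij}^{(g)}\le v\quad\text{for all }i,j,g.$$
The sub-Gaussian assumption of Cai and Zhang (2016) implies these conditions for some $K$ and $v$. Gaussian distributions satisfy them with $v=1$, since then $\operatorname{Var}\psi^{(g)}_{ij}=(1-r_{ijg}^2)^2$. From now on
$$\sigma^2=v(1/n_1+1/n_2),\qquad L=\log(p\sigma^q/s),\qquad \nu=1-q.$$

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\ell_1}$ for the largest absolute row sum. Column sums give the same minimax risk, because $D$ is symmetric. An *entry* is an unordered pair $e=\{i,j\}$ with $i\ne j$. It belongs to rows $i$ and $j$. Symmetric matrices with zero diagonal are identified with vectors indexed by entries, and $\mathbf 1_e$ is a coordinate vector.

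Let $Y$ be the difference of the two sample correlation matrices, with undefined correlations and the diagonal set to zero. Put $Z=Y-D$. The linear part of $Z/\sigma$ has covariance
$$\Gamma_{ef}=\sigma^{-2}\sum_gn_g^{-1}E\psi_e^{(g)}\psi_f^{(g)},\qquad\text{with }\Gamma_{ee}\le1.$$
Finally, $S_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ denotes soft thresholding, applied entrywise.

The following heuristic motivates the estimator. Let $t_0=\sigma\sqrt{2L}$, and ignore sets of entries too small to affect the spectral norm. The noise can reach $a=t_0$ on the support of $D$ and $b=\sqrt2t_0$ off it. A fixed threshold therefore makes errors of size $(1+\sqrt2)t_0$. Within one row, however, uncorrelated errors satisfy $a^2+b^2\le2t_0^2$, so that $a+b\le2t_0$. We therefore remove most of the correlation and let each row choose its threshold.

Fix $0<\epsilon\le1/20$. Take $\ell=L$ for the spectral norm and $\ell=\log p$ for the $\ell_1$ norm. Set aside $\lfloor\epsilon n\rfloor$ observations from each population as a pilot sample. In the construction and its analysis, $n_g,\sigma,Y,Z$ and $\Gamma$ refer to the remaining observations. Put
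$$t=(1+8\epsilon)\sigma\sqrt{2\ell},\qquad m=s(2t)^{-q},\qquad J=\lceil4/\epsilon^2\rceil,\qquad M=\lceil5\cdot3^Jm/\epsilon\rceil.$$
Under the conditions of Section 3, eventually $m\ge1$ and $M<p$.

**Step 1: noise covariance.** Standardize each pilot sample by its sample means and variances. Clip the values to $[-T,T]$, where $T=T(\epsilon,K)$ is a large constant. Evaluate $\psi_e^{(g)}$ at the clipped values, using the pilot sample correlations. Replacing expectations by pilot averages in $\Gamma$ gives a positive semidefinite matrix $\hat\Gamma$. Write $Q(u)=u^\top\hat\Gamma u$.

**Step 2: decorrelation.** Let $\mathcal C$ be the convex hull of all vectors $M^{-1}\sum_{f\in F}\pm\mathbf 1_f$, where $F$ consists of $M$ entries of a common row. For each $e$, let $j(e)$ be the first $j\in\{0,\dots,J-1\}$ such that
$$\min_{w\in3^j\mathcal C}Q(\mathbf 1_e-w)-\min_{w\in3^{j+1}\mathcal C}Q(\mathbf 1_e-w)\le\hat\Gamma_{ee}/J.\tag{3}$$
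It exists because the minima are nonincreasing and lie in $[0,\hat\Gamma_{ee}]$. Let $w_e$ be the shortest minimizer over $3^{j(e)}\mathcal C$. With $D^0=S_{2t}(Y)$, define
$$u_e=\mathbf 1_e-w_e,\qquad c_{ef}=u_e^\top\hat\Gamma u_f,\qquad y_e=\frac{Y_e-w_e^\top(Y-D^0)}{2t}.$$

**Step 3: thresholding.** Call $e$ *active* if $|y_e|>1/2$. Two active entries of a common row *conflict* if $\operatorname{sgn}(y_ey_f)c_{ef}<-\epsilon$. Let $N_{i,e}(\beta)$ count the entries $f$ of row $i$ that have $|y_f|>\beta$ and do not conflict with $e$. Define
$$\tau_{i,e}=\min\big\{\beta\ge\tfrac12:\ N_{i,e}(\beta)\le m[1+5(\beta-\tfrac12)]\big\},\qquad G(x)=\min\big\{x_+,\ \nu(x_++\tfrac54x_+^2)\big\}.$$
For $e=\{i,j\}$ put
$$\hat\theta_{ij}=\operatorname{sgn}(y_e)\,G(|y_e|-\tau).$$
Here $\tau=\max(\tau_{i,e},\tau_{j,e})$ for the spectral norm, and $\tau=\tau_{i,e}$ for the $\ell_1$ norm. The diagonal is zero.

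**Step 4: safeguards.** Let $\tilde d_{ij}$ be the point of $[Y_{ij}-2t,Y_{ij}+2t]$ nearest to $2t\hat\theta_{ij}$. The estimator $\hat D^*$ equals $\tilde D$ if $\tilde D$ is within $10tm$ of $D^0$ in the norm under consideration. Otherwise it equals $D^0$.

## 3 Theoretical Properties

The constants $q,v,K$ are fixed, and limits are taken under
$$\log p=o(n),\qquad L\to\infty,\qquad s\ge1\quad(\text{an integer if }q=0).\tag{4}$$
The ratio $n_1/n_2$ is unrestricted. In the statements, $\sigma$ is computed from the full sample sizes.

**Theorem 3.1 (Upper bound).** *Assume (4). For an absolute constant $C_0$, the two versions of $\hat D^*$ satisfy*
$$\sup_{\mathcal P_q(s)}E\|\hat D^*-D\|^2\le(1+C_0\epsilon+o(1))\,s^2(8\sigma^2L)^{1-q},$$
$$\sup_{\mathcal P_q(s)}E\|\hat D^*-D\|_{\ell_1}^2\le(1+C_0\epsilon+o(1))\,s^2(8\sigma^2\log p)^{1-q}.$$
*With $\lambda=(1+\epsilon)\sigma\sqrt{2L}$,*
$$\sup_{\mathcal P_q(s)}E\|S_\lambda(Y)-D\|_F^2\le(1+C_0\epsilon+o(1))\,ps\,(2\sigma^2L)^{1-q/2}.$$

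The next result shows that none of the three leading constants can be reduced.

**Theorem 3.2 (Lower bound).** *Assume (4). Then*
$$\inf_{\hat D}\sup_{\mathcal P_q(s)}E\|\hat D-D\|^2\ge(1-o(1))\,s^2(8\sigma^2L)^{1-q},$$
$$\inf_{\hat D}\sup_{\mathcal P_q(s)}E\|\hat D-D\|_{\ell_1}^2\ge(1-o(1))\,s^2(8\sigma^2\log p)^{1-q},$$
$$\inf_{\hat D}\sup_{\mathcal P_q(s)}E\|\hat D-D\|_F^2\ge(1-o(1))\,ps\,(2\sigma^2L)^{1-q/2}.$$
*If $v=1$, the suprema may be restricted to Gaussian distributions.*

Since $\epsilon$ is arbitrary, the three minimax risks are asymptotic to the expressions in (2).

**Remark 3.1.** If $p\ge n$, the sparsity restriction of Cai and Zhang (2016) gives $L\asymp\log p$, and their rates follow. In general $L$ can be much smaller. For $q=0$ and $s\sim p/\log p$, the spectral risk is asymptotic to $8s^2\sigma^2\log\log p$, while the $\ell_1$ risk is asymptotic to $8s^2\sigma^2\log p$.

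**Remark 3.2.** The estimator is designed to identify the risk. Its tuning constants grow quickly as $\epsilon\to0$, and we make no claim about moderate sample sizes. It also uses $(q,s,v,K)$. Proposition 4.2 shows that dependence on the sparsity cannot be removed in general.

## 4 Other Related Problems

### 4.1 Entrywise Estimators

Call an estimator *entrywise* if every off-diagonal $\hat d_{ij}$ is obtained by applying one and the same function to the observations on coordinates $i$ and $j$. The function may depend on the sample sizes and on all parameters of the class. The estimator of Cai and Zhang (2016) is entrywise for every thresholding rule and every deterministic tuning constant.

**Proposition 4.1.** *Under (4), the minimax squared spectral risk over $\mathcal P_q(s)$ among entrywise estimators is*
$$(1+o(1))\,s^2\{(6+4\sqrt2)\sigma^2L\}^{1-q}.$$

Thus the constant $8$ becomes $11.65\ldots$, even when $q=0$ and $s=1$.

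### 4.2 Adaptation to Unknown Sparsity

An estimator that is rate-optimal over $\mathcal P_0(1)$ has risk $O(\sigma^2\log p)$ when $D=0$. This already limits its performance on larger classes, in the manner of the constrained risk inequality of Brown and Low (1996).

**Proposition 4.2.** *Assume (4). Suppose that $E\|\hat D\|^2\le p^{o(1)}\sigma^2$ uniformly over the members of $\mathcal P_q(s)$ with $D=0$. Then*
$$\sup_{\mathcal P_q(s)}E\|\hat D-D\|^2\ge(1-o(1))\,s^2\{\sigma^2\max(8L,\,4\log p)\}^{1-q}.$$

Adaptation therefore costs at least a constant factor when $s\sigma^{-q}\ge p^{1/2+c}$ with $c>0$. It costs an unbounded factor when $L=o(\log p)$. In particular, the rate of Cai and Zhang (2016) is the best adaptive rate even where it is not minimax. We do not determine whether the constant in Proposition 4.2 is attainable.

## Appendix: Proofs

Constants $C,c>0$ may depend on $q,v,K$ and on the fixed small numbers $\epsilon,\delta$. All estimates are uniform over $\mathcal P_q(s)$.

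### Proof of Theorem 3.1

We use three lemmas, which are proved afterwards.

**Lemma A.1.** *The sub-Gaussian norm of $Z_e$ is at most $C\sigma$. Let $x\to\infty$ with $x^2=o(n)$, and fix $B$. Uniformly over deterministic $u$ with $\|u\|_1\le B$ and $u^\top\Gamma u\le1$,*
$$P(|u^\top Z|>x\sigma)\le e^{-(1-o(1))x^2/2},\qquad EZ_e^2\,1\{|Z_e|>x\sigma\}\le\sigma^2e^{-(1-o(1))x^2/2}.$$

We also use the inequality
$$|S_\lambda(d+z)-d|\le\min\{|d|,\ \lambda+\min(|z|,\lambda)\}+(|z|-\lambda)_+.\tag{5}$$
It is immediate for $|z|\le\lambda$, and extends to all $z$ because $S_\lambda$ is 1-Lipschitz.

**1. Frobenius norm.** By (5), Minkowski's inequality and Lemma A.1,
$$(E\|S_\lambda(Y)-D\|_F^2)^{1/2}\le\{ps(\lambda+C\sigma)^{2-q}\}^{1/2}+\{p^2\sigma^2e^{-(1+\epsilon)L}\}^{1/2}.$$
The last term is negligible because $pe^{-L}=s\sigma^{-q}$. This proves the third bound.

**2. The decorrelated noise.** Say that $e$ and $f$ are *linked* if $|c_{ef}|>\epsilon$.

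**Lemma A.2.** *If $T$ is large enough, then with probability tending to one,*
$$\max_{e,f}|\hat\Gamma_{ef}-\Gamma_{ef}|\le\epsilon9^{-J}/4.$$
*On this event $c_{ee}\le1+\epsilon/4$, $\|u_e\|_1\le3^J$, and each entry is linked to fewer than $JM$ entries of any given row.*

Condition on a pilot sample in this event. Put $\pi=e^{-(1+\epsilon)\ell}$. For both choices of $\ell$,
$$pe^{-\ell}\le Cm\sqrt\ell,\qquad\text{and hence}\qquad p\pi=o(m).\tag{6}$$

Let $\theta_e=d_e/(2t)$ if $|d_e|>\epsilon^{1/\nu}t$, and $\theta_e=0$ otherwise. Every row of $\theta$ has at most $Cm$ nonzero entries, and
$$\sum_j|\theta_{ij}|^q\le m,\qquad\sum_j|d_{ij}-2t\theta_{ij}|\le2\epsilon tm.\tag{7}$$
The noise $z=y-\theta$ satisfies
$$2tz_e=u_e^\top Z+w_e^\top(D^0-D)+(d_e-2t\theta_e).$$

Let $W_e=(|Z_e|-2t)_+$. Lemma A.1 gives $EW_e^2\le\sigma^2e^{-4\ell}$ and $EW_e\le\sigma^2e^{-4\ell}/t$. By (5),
$$|d^0_e-d_e|\le\min(|d_e|,4t)+W_e,\qquad\sum_j\min(|d_{ij}|,4t)\le4tm.\tag{8}$$
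Since $w_e\in3^J\mathcal C$, there are convex weights $(\alpha_i)$, determined by the pilot sample, such that
$$|w_e^\top(D^0-D)|\le3^JM^{-1}\Big(4tm+\sum_i\alpha_i\sum_jW_{ij}\Big).$$
By Markov's inequality and (6), the double sum exceeds $tm$ with probability at most $Ce^{-3\ell}$. Therefore
$$P(|2tz_e-u_e^\top Z|>2\epsilon t)\le Ce^{-3\ell}.\tag{9}$$

We claim that, for $k=1,2$ and fixed signs $\varsigma,\varsigma'$ with $\varsigma\varsigma'c_{ef}\le\epsilon$,
$$P(z_e^2>k/4)\le C\pi^k,\qquad P\{(\varsigma z_e)_+^2+(\varsigma'z_f)_+^2>k/4\}\le C\pi^k.\tag{10}$$
On the second event, $2(\alpha\varsigma z_e+\alpha'\varsigma'z_f)>(1-\epsilon)\sqrt k$ for some $(\alpha,\alpha')$ in a fixed finite net of the nonnegative quarter of the unit circle. Put $u=\alpha\varsigma u_e+\alpha'\varsigma'u_f$. Outside the events in (9), it follows that $u^\top Z>(1-4\epsilon)\sqrt k\,t$. Lemma A.2 gives
$$u^\top\Gamma u\le Q(u)+\epsilon/2\le1+2\epsilon.$$
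Since $(1-4\epsilon)^2(1+8\epsilon)^2>(1+\epsilon)(1+2\epsilon)$, Lemma A.1 gives the second bound in (10). The first follows in the same way with $u=\pm u_e$.

**3. A deterministic bound.** The words "zero" and "nonzero" now refer to $\theta$. Let $b_i$ be the smallest $b\ge1/2$ such that at most $\epsilon m$ entries of row $i$ have $|z_f|>b$. For active $e$, put $\zeta_e=\operatorname{sgn}(y_e)z_e$.

A nonzero entry $e=\{i,j\}$ is *good* if both of the following hold.

- (G1) $z_e^2+\max(b_i,b_j)^2\le1/2$.
- (G2) If $e$ is active, each of its rows contains at most $\epsilon m$ active nonzero entries $f$ that do not conflict with $e$ and satisfy $(-\zeta_e)_+^2+(\zeta_f)_+^2>1/4$.

A zero entry $e$ is *good* if it is inactive, or if the following holds.

- (G3) $z_e^2\le1/2$, and $e$ conflicts with at most $\epsilon m$ entries in each of its rows.

All other entries are *bad*.

**Lemma A.3.** *Suppose $\max_i\sum_j|\theta_{ij}|^q\le m$. Let $F_{ij}=|\hat\theta_{ij}-\theta_{ij}|$ on good entries, and $F_{ij}=0$ elsewhere. Then $\|F\|\le(1+4\epsilon)m$ for the spectral version of $\hat\theta$, and $\|F\|_{\ell_1}\le(1+4\epsilon)m$ for the $\ell_1$ version.*

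**4. Counting bad entries.** Fix a nonzero $e$. If (G1) fails, then either $|z_e|>1/2$, or one of its rows has more than $\epsilon m$ entries $f$ with $|z_f|>1/2$ and $z_e^2+z_f^2>1/2$. Apply the first bound in (10) to linked $f$. Apply the second, with all four pairs of signs, to the other $f$. By Markov's inequality and (6), (G1) fails with probability at most
$$C\pi+C(JM\pi+p\pi^2)/(\epsilon m)\le C\pi.$$

For (G2), use (10) with $k=1$. When $e$ and $f$ do not conflict, $(-\operatorname{sgn}y_e,\operatorname{sgn}y_f)$ is one of the pairs of signs permitted there. Each of the at most $Cm$ nonzero $f$ is thus counted in (G2) with probability at most $C\pi$. Hence (G2) also fails with probability at most $C\pi$.

Next consider conflicts between a zero entry $e$ and an entry $f$. Conflicting entries are linked.

- There are at most $Cpm^2$ such linked pairs with $f$ nonzero. Each conflicts with probability at most $P(|z_e|>1/2)\le C\pi$.
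- There are at most $Cp^2m$ with $f$ zero. Each conflicts with probability at most $C\pi^2$, by (10) with the signs $(\operatorname{sgn}y_e,\operatorname{sgn}y_f)$.

Dividing the expected number of conflicts by $\epsilon m$, and adding $Cp^2\pi^2$ for entries with $z_e^2>1/2$, bounds the expected number of bad zero entries.

Altogether, the expected number of bad entries is at most $Cpm\pi$. This is $o(m^2)$ if $\ell=L$, and $o(m)$ if $\ell=\log p$. So the indicator matrix of the bad entries has norm $o_P(m)$, in the spectral norm in the first case and in the $\ell_1$ norm in the second.

**5. Conclusion.** If $\ell=L$, then $E\|W\|^2\le p^2\sigma^2e^{-4\ell}$. If $\ell=\log p$, then $E\|W\|_{\ell_1}^2\le p^3\sigma^2e^{-4\ell}$. Both bounds are $o(t^2m^2)$.

The projection in Step 4 of the procedure gives
$$|\tilde d_{ij}-d_{ij}|\le\min(|2t\hat\theta_{ij}-d_{ij}|,4t)+W_{ij}\le2tF_{ij}+|d_{ij}-2t\theta_{ij}|+4t\,1\{\text{bad}\}+W_{ij}.$$
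Thus, with probability tending to one, $\tilde D$ is within $(1+6\epsilon)2tm$ of $D$ in the relevant norm. By (8), $D^0$ is within $4tm+o_P(tm)$ of $D$. Hence $\hat D^*=\tilde D$ with probability tending to one.

On every outcome, including every pilot sample, the error of $\hat D^*$ is at most $14tm$ plus the norm of $W$. Its risk is therefore at most $(1+6\epsilon+o(1))^2(2tm)^2$. Finally, $2tm=s(2t)^{1-q}$, and removing the pilot sample multiplies $\sigma^2$ by at most $(1-\epsilon)^{-1}$. $\square$

### Proof of Lemma A.1

Fix a population and an entry. Let $\Delta$ be the largest absolute deviation from their expectations of the sample averages of $\tilde X_i,\tilde X_j,\tilde X_i^2,\tilde X_j^2$ and $\tilde X_i\tilde X_j$. Bernstein's inequality gives
$$P(\Delta>a)\le10\exp\{-cn_g\min(a,a^2)\}.$$
Use Taylor's formula when $\Delta\le1/4$, and boundedness of correlations otherwise. With $\bar\psi$ the sample average of $\psi$, this gives
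$$|\hat r-r|\le C\min(\Delta,1),\qquad|\hat r-r-\bar\psi|\le C\min(\Delta,\Delta^2).$$
The first inequality proves the sub-Gaussian bound. The second shows that the remainder has sub-exponential norm at most $C/n_g$. By the triangle inequality for this norm, the remainder in $u^\top Z$ exceeds $\delta x\sigma$ in absolute value with probability at most $2e^{-c\delta x\sqrt n}$. This is negligible, since $x=o(\sqrt n)$.

The variable $\xi=u^\top\psi^{(g)}$ is centered and has bounded sub-exponential norm. Thus $\log Ee^{a\xi}\le a^2\operatorname{Var}(\xi)/2+C|a|^3$ for $|a|\le c$. Taking $a=\pm x/(n_g\sigma)$, the linear part of $u^\top Z/\sigma$ has log moment generating function at most $x^2/2+Cx^3/\sqrt n$ at $\pm x$. Chernoff's bound, followed by $\delta\to0$, proves the tail estimate.

The last assertion follows from the first two by Hölder's inequality, using arbitrarily high fixed moments of $Z_e$. $\square$

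### Proof of Lemma A.2

First evaluate the clipped $\psi_e$ with the population means, variances and correlations. By sub-Gaussianity, the expectations of their products tend uniformly to $E\psi_e\psi_f$ as $T\to\infty$. For fixed $T$ the products are bounded. Hoeffding's inequality and $\log p=o(n)$ then show that their pilot averages converge uniformly in probability.

Bernstein's inequality shows that the pilot means, variances and correlations are uniformly consistent on the standardized scale. Substituting them changes each clipped product by $o_P(1)$, uniformly. This proves the first assertion. On that event, $c_{ee}\le\hat\Gamma_{ee}\le1+\epsilon/4$ and $\|u_e\|_1\le1+3^{J-1}\le3^J$.

Suppose that $e$ is linked to $JM$ entries of a row. Then $M$ of them, forming a set $A$, share a value $j(f)=j$. Put $\varsigma_f=\operatorname{sgn}c_{ef}$ and $\bar u=M^{-1}\sum_{f\in A}\varsigma_fu_f$. Since $\mathcal C$ is convex and symmetric, $\bar u\in(1+3^j)\mathcal C$, and so $w_f+\varsigma_f\bar u\in3^{j+1}\mathcal C$. By (3),
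$$2\varsigma_fu_f^\top\hat\Gamma\bar u-Q(\bar u)=Q(u_f)-Q(u_f-\varsigma_f\bar u)\le2/J.$$
Averaging over $f\in A$ gives $Q(\bar u)\le2/J$. The Cauchy–Schwarz inequality now yields $\epsilon<u_e^\top\hat\Gamma\bar u\le2/\sqrt J\le\epsilon$, a contradiction. $\square$

### Proof of Lemma A.3

We construct a nonnegative matrix $P$ with row sums at most $(1+\epsilon)m$ such that
$$F_{ij}\le(1+2\epsilon)\sqrt{P_{ij}P_{ji}}\quad\text{(spectral version)},\qquad F_{ij}\le(1+2\epsilon)P_{ij}\quad(\ell_1\text{ version}).\tag{11}$$
This suffices, because $\sum_{i,j}|x_ix_j|\sqrt{P_{ij}P_{ji}}\le\sum_{i,j}x_i^2P_{ij}$ for every vector $x$.

**(a) Scalar inequalities.** For $\vartheta>0$ put $H(\vartheta,\rho)=\vartheta-G(\vartheta-\rho)$, which is nondecreasing in $\rho$. Since $G(\kappa x)\ge\kappa G(x)$ for $\kappa\ge1$,
$$H(\vartheta,\kappa\rho)\le\kappa H(\vartheta/\kappa,\rho).\tag{12}$$
Concavity of $\vartheta^\nu$ gives
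$$\vartheta\le\vartheta^q\{1+\nu(\vartheta-1)\}.\tag{13}$$
For $0\le\gamma\le\rho\le1$ we have
$$H(\vartheta,\rho)\le\{1-\nu(1-\rho+\gamma)\}\vartheta^q+\nu(\gamma+\tfrac54\gamma^2).\tag{14}$$
For $\vartheta\le\rho$ this follows from (13). For $\vartheta=\rho+x$ with $0\le x\le4q/(5\nu)$, it follows from (13), the bound $\vartheta^q\le1+x$, and
$$(x+\gamma)(1+x)-x-\tfrac54x^2\le\gamma+\gamma^2.$$
For larger $x$, the left side of (14) stays equal to $\rho$ and the right side is nondecreasing.

Taking $\rho=1$ and $\gamma=0$ in (14), and using (12), we obtain
$$H(\vartheta,\kappa)\le\kappa^\nu\min(\vartheta,\vartheta^q),\qquad\kappa\ge1.\tag{15}$$

**(b) Two types of rows.** Let $N_i(\beta)$ count all entries of row $i$ with $|y_f|>\beta$, and set
$$\tau_i=\min\big\{\beta\ge\tfrac12:\ N_i(\beta)\le m[1+\epsilon+5(\beta-\tfrac12)]\big\}.$$
Then $\tau_{i,e}\le\tau_i+\epsilon$ for every $e$. By (G3), $\tau_{i,e}\ge\tau_i$ for every good active zero entry. Define
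$$\delta_i=\min(b_i,2^{-1/2})-\tfrac12\le0.208,\qquad\gamma_i=(\tfrac12+\delta_i-\tau_i)_+,\qquad h_i=\gamma_i+\tfrac54\gamma_i^2\le0.27.$$
Row $i$ is of *type A* if $\gamma_i>0$, and of *type B* otherwise. Put $\omega_i=0$ for type A, and
$$\omega_i=\frac{2}{5m}\sum_j|\theta_{ij}|^q(1-|\theta_{ij}|)_+\qquad\text{for type B}.$$

Set $P_{ij}=0$ on the diagonal and on bad entries. Set $P_{ij}=G(|y_{ij}|-\tau_i)$ on good zero entries. On a good nonzero entry, with $\vartheta=|\theta_{ij}|$, set
$$P_{ij}=\begin{cases}\{1-\nu(2\delta_i^2+\gamma_i)\}\vartheta^q+\nu h_i1\{|y_{ij}|>\tau_i\},&i\text{ of type A},\\[2pt] e^{5\nu\omega_i/2}\min(\vartheta,\vartheta^q),&i\text{ of type B}.\end{cases}$$
Clearly (11) holds on zero entries and on bad entries.

**(c) Row sums.** At most $\epsilon m$ good zero entries of row $i$ have $|z_{ij}|>\frac12+\delta_i$, and together they contribute at most $\epsilon m/4$. Every other good zero entry has $P_{ij}\le\nu h_i1\{|y_{ij}|>\tau_i\}$.

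For type B we have $h_i=0$. By (13), the sum of $\min(\vartheta,\vartheta^q)$ over the row is at most $m(1-5\nu\omega_i/2)$. The row sum of $P$ is therefore at most $(1+\epsilon/4)m$.

For type A, drop the index $i$ and put $x=\tau_i-\frac12=\delta-\gamma\ge0$. The row sum is at most
$$m\{1-\nu(2\delta^2+\gamma)\}+\nu hm(1+\epsilon+5x)+\epsilon m/4.$$
Now $h\le1.26\gamma$, and $2.3\gamma x\le\frac34\gamma^2+2x^2$. Hence
$$h(1+5x)\le\gamma+\tfrac54\gamma^2+6.3\gamma x\le\gamma+2(\gamma+x)^2=\gamma+2\delta^2.$$
So this row sum is also at most $(1+\epsilon)m$.

**(d) Thresholds at nonzero entries.** Let $e=\{i,j\}$ be good and nonzero, with $\vartheta=|\theta_e|$. Put $a=(-\zeta_e)_+$ if $e$ is active, and $a=|z_e|$ otherwise. Let $b=(\frac12-a^2)^{1/2}$ and $\delta=b-\frac12$. By (G1),
$$|z_e|\le\tfrac12,\qquad\vartheta\le|y_e|+a,\qquad\max(b_i,b_j)\le b\le2^{-1/2}.$$
Moreover, $a^2=\frac14-\delta-\delta^2\le(\frac12-\delta-2\delta^2)^2$, so that
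$$a+b\le\rho_e:=1-2\delta^2.\tag{16}$$

We show that, if $e$ is active,
$$\tau_{i,e}\le b+\omega_i+\epsilon.\tag{17}$$
For type A this follows from $\tau_i<b_i$.

For type B, put $\beta=b+\omega_i$ and $x=\beta-\frac12$. By the definition of $b_i$ and by (G2), all but at most $2\epsilon m$ of the entries counted in $N_{i,e}(\beta)$ are nonzero and satisfy
$$|\theta_f|\ge|y_f|-\zeta_f\ge\vartheta_0:=\beta-(\tfrac14-a^2)^{1/2}=\beta-(\delta+\delta^2)^{1/2}>0.$$
Each such entry obeys $1\le|\theta_f|^q+|\theta_f|^q(1-|\theta_f|)_+/\vartheta_0$. Summing gives
$$N_{i,e}(\beta)\le m\{1+2\epsilon+5\omega_i/(2\vartheta_0)\}.$$
Since $\omega_i=x-\delta$,
$$x\vartheta_0-\omega_i/2=x^2-x(\delta+\delta^2)^{1/2}+\delta/2\ge(\delta-\delta^2)/4\ge0.$$
Thus $N_{i,e}(\beta+\epsilon)\le m(1+2\epsilon+5x)$, which proves (17).

The estimate lies between $0$ and $\theta_e$, because $|z_e|\le\frac12$ and $G(x)\le x_+$. Combining this with (16) and (17),
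$$F_{ij}\le H(\vartheta,\rho_e+\omega+\epsilon)\le\vartheta,\tag{18}$$
where $\omega=\max(\omega_i,\omega_j)$ in the spectral version and $\omega=\omega_i$ in the $\ell_1$ version. Inequality (18) also holds for inactive $e$, since then $\vartheta\le\frac12+a\le\rho_e$.

**(e) Verification of (11).** We claim that
$$F_{ij}\le(1+2\epsilon)P_{ij}\times\begin{cases}e^{3\nu\omega/2},&i\text{ of type A},\\ e^{\nu(\omega-5\omega_i/2)},&i\text{ of type B}.\end{cases}\tag{19}$$
For type B, use (18) and (15) with $\kappa=1+\omega+\epsilon$.

For type A, put $\rho=1-2\delta_i^2$, so that $\rho\ge\rho_e\ge0.91$. If $|y_e|\le\tau_i$, then $\vartheta\le b_i-\gamma_i+a\le\rho-\gamma_i$, and (13) gives $F_{ij}\le P_{ij}$.

If $|y_e|>\tau_i$, then $P_{ij}$ is the right side of (14) with $\gamma=\gamma_i$. In particular $P_{ij}\ge\min(\vartheta,\rho)$, which settles the case $\vartheta\le\rho$. For $\vartheta>\rho$, put $\kappa=1+\omega/\rho$. Since $\rho_e+\omega+\epsilon\le(1+2\epsilon)\kappa\rho$, inequalities (18), (12) and (14) give
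$$\frac{F_{ij}}{1+2\epsilon}\le\kappa^\nu(P_{ij}-\nu h_i)+\kappa\nu h_i\le P_{ij}\Big\{1+\frac{\nu\omega}{\rho}\Big(1+\frac{h_i}{\rho}\Big)\Big\}\le P_{ij}(1+\tfrac32\nu\omega).$$
This proves (19).

The $\ell_1$ case of (11) follows by taking $\omega=\omega_i$. In the spectral case $F$ is symmetric, so we multiply (19) by its counterpart for row $j$. The exponents add up to zero if at least one row is of type A. Otherwise they add up to $\nu\{2\omega-\frac52(\omega_i+\omega_j)\}\le0$. This proves (11). $\square$

### Proof of Theorem 3.2

In all constructions, an observation is a centered Gaussian vector multiplied by an independent Bernoulli$(1/v)$ variable. The multiplier leaves correlations unchanged and gives $\operatorname{Var}\psi_{ij}=v(1-r_{ij}^2)^2\le v$. The sub-Gaussian condition holds because $K^2\ge4v$. We describe only the Gaussian vector. Its unused coordinates are independent standard normal.

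Fix a small $\delta>0$. Given $\mu\to0$ with $\mu/\sigma\to\infty$, put
$$\rho_1=\frac{\mu v}{n_1\sigma^2},\qquad\rho_2=-\frac{\mu v}{n_2\sigma^2}.$$
Then $\rho_1-\rho_2=\mu$ and $\sum_gn_g\rho_g^2/v=\mu^2/\sigma^2$.

Suppose that $U=\beta_gV+\xi$ in population $g$, where $V,\xi$ are independent standard normal and $\beta_g=(1+o(1))\rho_g$. Condition on the multipliers and on the values of $V$. The values of $U$ with multiplier one, pooled over both samples, then form a vector $N(\mathbf a,I)$, where
$$\|\mathbf a\|^2=(1+o_P(1))\mu^2/\sigma^2.\tag{20}$$
Two consequences will be used.

- (F1) Under mean $\mathbf a$, the log likelihood ratio against mean $0$ is $N(\|\mathbf a\|^2/2,\|\mathbf a\|^2)$. It therefore equals $(1+o_P(1))\mu^2/(2\sigma^2)$.
- (F2) Suppose that each of $N$ independent uniform signs enters the data only through its own conditionally independent vector $N(\pm\mathbf a,I)$, with $\mathbf a$ as in (20). Let $\log N\sim\ell\to\infty$ and $\mu^2=2(1-\delta)\sigma^2\ell$. Then the probability of recovering all the signs tends to zero.

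To see (F2), note that by Markov's inequality, with probability tending to one, at least half of the signs have $\|\mathbf a\|^2\le(2-\delta)\ell$. The conditional probability of success is then at most $\Phi(\sqrt{(2-\delta)\ell})^{N/2}\to0$.

**1. Spectral norm.** Take $\mu^2=2(1-\delta)\sigma^2L$, $k=\lfloor s(2\mu)^{-q}\rfloor$ and $\alpha=\sqrt\mu$. By (4), $k\sim s(2\mu)^{-q}$.

For a sign $\varsigma$, let $U=\varsigma\rho_gV+(1-\rho_g^2)^{1/2}\xi$. Let $(U',V')$ be an independent standardized Gaussian pair, with correlation $(1-\alpha)\mu/\alpha$ in population 1 and $0$ in population 2. Form
$$U_\pm=\sqrt{1-\alpha}\,U\pm\sqrt\alpha\,U',\qquad V_\pm=\sqrt{1-\alpha}\,V\pm\sqrt\alpha\,V'.$$
The differential correlation of $U_x$ and $V_y$ is $(1-\alpha)\mu(\varsigma+xy)$, and all others vanish.

Take $k$ identical copies of each of these four variables. Use $N=\lfloor p/(4k)\rfloor$ independent groups of this kind, each with its own sign. Every row of $D$ has at most $k$ nonzero entries, each at most $2\mu$ in absolute value, so (1) holds. Also $\log N\sim L$.

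Changing a sign changes a $2k\times2k$ block by a constant matrix of norm $4k(1-\alpha)\mu$. An error smaller than half of this would reveal every sign. By (F2), the risk is at least
$$(1-o(1))(2k\mu)^2\sim s^2\{8(1-\delta)\sigma^2L\}^{1-q}.$$

**2. Matrix $\ell_1$ norm.** If $q=0$ and $s$ is bounded, then $L\sim\log p$. The preceding construction applies, since the changed block also has $\ell_1$ norm $4k(1-\alpha)\mu$.

Now take $\mu^2=2(1-\delta)\sigma^2\log p$ and $\alpha=\sqrt\mu$. By passing to subsequences, we may assume that $k_0=s(2\mu)^{-q}\to\infty$. A group now consists of $k=\lfloor(1-\delta)k_0\rfloor$ copies of each of $V_+$ and $V_-$, together with $\lfloor\delta k_0\rfloor$ variables
$$U_a=\varsigma_a\rho_gV+\rho_g'V'+(1-\rho_g^2-\rho_g'^2)^{1/2}\xi_a.$$
Here $V,V'$ and the $\xi_a$ are independent standard normal, $\rho_1'=\mu\{(1-\alpha)/\alpha\}^{1/2}$, and $\rho_2'=0$.

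The differential correlation of $U_a$ and $V_y$ is $\sqrt{1-\alpha}\,\mu(\varsigma_a+y)$. That of two $U$'s in a group is at most $\mu^2+\mu^{3/2}\le2\mu$ in absolute value. Each row has at most $k_0$ nonzero entries, so (1) holds.

Since $k_0=o(p)$, filling the coordinates with independent groups produces at least $cp$ signs. Changing $\varsigma_a$ changes the part of row $U_a$ indexed by the copies of $V_\pm$ by $4k\sqrt{1-\alpha}\,\mu$ in $\ell_1$ norm. That part depends on no other sign. Conditioning also on $V'$ and applying (F2), the risk is at least
$$(1-o(1))(2k\mu)^2\sim(1-\delta)^2s^2\{8(1-\delta)\sigma^2\log p\}^{1-q}.$$

**3. Frobenius norm.** Take $\mu^2=2(1-\delta)\sigma^2L$, and put
$$k=\lfloor s\mu^{-q}\rfloor,\qquad N=\lfloor p/(2k)\rfloor,\qquad\beta_g=\rho_g(1-\rho_g^2)^{-1/2}.\tag{21}$$
Let $V_1,\dots,V_N$ be independent standard normal. Let $U_a=\beta_gV_{\phi(a)}+\xi_a$ for $a\le(1-\delta)N$, where $\phi$ is a uniformly random injection. Take $k$ copies of each variable. Then (1) holds.

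Fix $a$, and reveal all other values of $\phi$. Then $\phi(a)$ is uniform on at least $\delta N$ indices. Let $\Lambda_b$ be the conditional likelihood ratio of $\phi(a)=b$ against $U_a=\xi_a$. By a change of measure and (F1), any guess of $\phi(a)$ is correct with probability at most
$$P(\Lambda_{\phi(a)}>N^{1-\delta/2})+\frac{N^{1-\delta/2}}{\delta N}=o(1).$$
Hence the posterior probabilities $p_b$ satisfy $E\sum_bp_b^2\le E\max_bp_b=o(1)$.

The entries joining copies of $U_a$ to copies of the $V_b$ have total posterior variance $2k^2\mu^2(1-\sum_bp_b^2)$. Summing over $a$, the Bayes risk is at least $(1-\delta-o(1))ps\mu^{2-q}$.

Letting $\delta\to0$ in the three bounds completes the proof. $\square$

### Proof of Proposition 4.1

For the upper bound, let $t=(1+\epsilon)\sigma\sqrt{2L}$ and $\lambda=\sqrt2t$. By (5),
$$|S_\lambda(Y_e)-d_e|\le\min(|d_e|,\lambda+t)+\lambda1\{|d_e|>\lambda,\ |Z_e|>t\}+(|Z_e|-\lambda)_+.$$
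The first matrix on the right is symmetric, with row sums at most $s(\lambda+t)^{1-q}$. By Lemma A.1, the other two have expected squared Frobenius norms at most $ps\lambda^{2-q}e^{-(1+\epsilon)L}$ and $p^2\sigma^2e^{-2(1+\epsilon)L}$. Both are $o(s^2\sigma^{2-2q})$. Since $(\lambda+t)^2=(1+\epsilon)^2(6+4\sqrt2)\sigma^2L$, the upper bound follows.

For the lower bound, use (21) with $\mu=(1-\delta)(2+\sqrt2)\sigma\sqrt L$. Let $f$ be the function defining the estimator. We may assume that its maximum risk is at most $k^2\mu^2$.

Consider the model with $\lfloor p/2\rfloor$ copies of each of two independent variables $U=\xi$ and $V$. Here $D=0$ and $\|\hat D\|\ge\lfloor p/2\rfloor|f|$. Thus
$$P(|f|>\delta\mu)\le Ck^2/p^2\le Ce^{-2L}.$$
With probability tending to one, the conditional probability of this event, given $V$ and the multipliers, is at most $Le^{-2L}$. The corresponding upper normal quantile is $(2+o(1))\sqrt L$.

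Now let $U=\beta_gV+\xi$. By (20) and the Neyman–Pearson lemma, with probability tending to one, the conditional probability of $|f|\le\delta\mu$ is at least $1-\Phi\{(\sqrt2-\delta)\sqrt L\}$.

Take $N\ge ce^L$ independent such pairs, with $k$ copies of each variable. As in (F2), with probability tending to one, some pair has $|f|\le\delta\mu$. In that case $\|\hat D-D\|\ge(1-\delta)k\mu$. Let $\delta\to0$. $\square$

### Proof of Proposition 4.2

By Theorem 3.2 we may assume that $L\le\frac12\log p$. Use (21) with $\mu^2=4(1-\delta)\sigma^2\log p$. Then $k\ge p^{1/3}$ eventually.

Under $P_0$, take $k$ copies of each of the independent standard normal variables $U_1,\dots,U_N,V_1,\dots,V_N$. Under $P_{ab}$, replace $U_a$ by $\beta_gV_b+\xi_a$. Then (1) holds and $\|D\|=k\mu$. Put
$$\Lambda_{ab}=\frac{dP_{ab}}{dP_0},\qquad\bar\Lambda=N^{-2}\sum_{a,b}\Lambda_{ab}1\{\Lambda_{ab}\le p^{2-\delta}\}.$$

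If $a\ne a'$, then $E_0\Lambda_{ab}\Lambda_{a'b'}=1$. If $b\ne b'$, let $\mathbf a_b,\mathbf a_{b'}$ be the two conditional mean vectors. Then
$$E_0\Lambda_{ab}\Lambda_{ab'}=Ee^{\mathbf a_b^\top\mathbf a_{b'}}\le\prod_g(1-\beta_g^4)^{-n_g/2}\le e^{C\mu^4/\sigma^2}=p^{o(1)}.$$
Hence $E_0\bar\Lambda^2\le p^{2-\delta}/N^2+p^{o(1)}$.

By assumption, the event $A=\{\|\hat D\|>\delta k\mu\}$ has $P_0(A)\le p^{o(1)}/k^2$. By (F1) and the Cauchy–Schwarz inequality,
$$N^{-2}\sum_{a,b}P_{ab}(A)\le o(1)+\{P_0(A)E_0\bar\Lambda^2\}^{1/2}\le o(1)+p^{o(1)}(p^{-\delta}+k^{-2})^{1/2}\to0.$$
So under some $P_{ab}$ the error is at least $(1-\delta)k\mu$ with probability tending to one. Let $\delta\to0$. $\square$
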